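# Exact Sum-of-Norms Clustering in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-norms clustering defines its clusters by exact equalities in the solution of a convex program, whereas iterative solvers return only approximations. Identification of the clusters is known to succeed eventually for an interior-point method, but its cost, and whether first-order methods can achieve it, have remained open. We answer both questions for the unit-weight model. For any $n$ points in $\mathbb R^d$ and any $\lambda$, a randomized first-order method uses $\tilde O(nd\,\delta^{-4})$ operations to return a partition lying between the exact clusterings at $\lambda$ and $(1+\delta)\lambda$. The output is exact whenever no merge occurs in that range. A deterministic variant certifies its answer in near-quadratic time. We also prove an error bound with an explicit constant, which yields linear convergence of the standard dual method. A planar example shows that this constant must be exponential in $n$, even when $1/\delta$ is polynomial.

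## 1 Introduction

Given observations $a_1,\dots,a_n\in\mathbb R^d$ with $n\ge2$ and a parameter $\lambda>0$, sum-of-norms clustering, also called convex clustering, solves

$$
x^*=\operatorname*{arg\,min}_{x_1,\dots,x_n\in\mathbb R^d}\Big\{F(x):=\frac12\sum_{i=1}^n\|x_i-a_i\|^2+\lambda\sum_{i<j}\|x_i-x_j\|\Big\}. \tag{1}
$$

Observations $i$ and $j$ share a cluster when $x_i^*=x_j^*$, and we denote the resulting partition by $\mathcal P(\lambda)$. The model was introduced by Pelckmans et al. (2005), Hocking et al. (2011) and Lindsten et al. (2011). Its partitions form a hierarchy (Chiquet et al., 2017), and their recovery properties have been studied in detail (Panahi et al., 2017; Jiang et al., 2020; Dunlap and Mourrat, 2024). These results concern the exact partition, which is a discontinuous function of $x^*$.

When $d=1$, the exact partition can be computed in $O(n\log n)$ operations (Hocking et al., 2011). For $d\ge2$ the problem is no longer polyhedral and is solved iteratively. Common choices are ADMM and the alternating minimization algorithm (AMA) of Chi and Lange (2015), the stochastic incremental method of Panahi et al. (2017), and the semismooth Newton augmented Lagrangian method of Sun et al. (2021). Linear rates have been derived from error bounds with instance-dependent constants (Ho et al., 2019; Sun et al., 2021). However, these rates do not say when two nearby iterates may be declared equal. Moreover, one pass over the penalty already costs $\Theta(n^2d)$ operations.

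The closest work is that of Jiang and Vavasis (2020). They give a test that certifies $\mathcal P(\lambda)$ from an approximate primal–dual solution. They prove that a path-following interior-point method passes the test after sufficiently many iterations, unless $\lambda$ is one of finitely many *fusion values* at which the partition changes. This leaves two questions open. How does the cost of identification depend on the distance from $\lambda$ to a fusion value? Can a first-order method identify the clusters with a guarantee?

We answer both in terms of the relative distance $\delta$ to a fusion value. We first quantify the usual approach of solving (1) accurately. Distinct centroids are at least $2\lambda(\delta/5)^{n-1}$ apart, and the dual problem satisfies an error bound with a corresponding constant (Theorem 1). The exponential dependence is unavoidable. On a planar data set with $\delta=1/(64n^2)$, two distinct centroids lie within $2^{-n}\lambda$, and AMA can need exponentially many iterations to halve its error (Proposition 1).

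Our main result avoids this obstacle by never computing $x^*$. With no assumption on the data or on $\lambda$, we find a partition between $\mathcal P(\lambda)$ and $\mathcal P((1+\delta)\lambda)$ in $\tilde O(nd\,\delta^{-4})$ operations (Theorem 2). For fixed $\delta$, this is the size of the input up to logarithms. The method runs stochastic subgradient steps with a slightly enlarged penalty on small candidate sets, and discards the points that drift away. The enlargement makes every true cluster strictly complementary, which holds its members together regardless of the other points. A deterministic variant gives certified answers at essentially the cost of $O(\delta^{-4})$ passes over the penalty (Theorem 3). To our knowledge, no subquadratic algorithm with such a guarantee was known for any $d\ge2$.

Section 2 presents the error bound and its limitations. Section 3 develops the algorithms, and Section 4 concludes. The proofs of Theorem 1 and Proposition 1 are in the appendices.

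**Notation:** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\tilde O$ hides logarithmic factors. For vectors $(v_i)$ and an index set $S$, we write $\bar v_S$ for their mean and $\operatorname{diam}v(S)$ for their diameter. Let $\mathcal N(p,\rho)=\{j:\|a_j-a_p\|\le\rho\}$. Let $u(y)=y/\|y\|$, with $u(0)=0$. We write $\mathcal P\preceq\mathcal Q$ if every block of $\mathcal P$ lies in a block of $\mathcal Q$.

A *flow* on $S$ is a family $(z_{ij})_{i,j\in S}$ in $\mathbb R^d$ with $z_{ij}=-z_{ji}$. Put $\|z\|^2=\sum_{i<j}\|z_{ij}\|^2$, $\|z\|_\infty=\max\|z_{ij}\|$ and $(Bz)_i=\sum_{j\in S}z_{ij}$. Then $\langle Bz,v\rangle=\sum_{i<j}\langle z_{ij},v_i-v_j\rangle$ and $\|Bz\|^2\le|S|\,\|z\|^2$. Real arithmetic, square roots, comparisons, and uniform or Gaussian draws have unit cost.

## 2 Cluster Identification with an Explicit Error Bound

We recall how clusters are characterized by flows, and then determine how accurately (1) must be solved to reveal them.

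### 2.1 Cohesive Sets

A nonempty set $C\subseteq[n]$ is *$\lambda$-cohesive* if some flow on $C$ satisfies $\|z\|_\infty\le\lambda$ and $(Bz)_i=a_i-\bar a_C$ for all $i\in C$. The following result is due to Chiquet et al. (2017); see Jiang et al. (2020, Theorem 1).

**Lemma 1.** *Every block of $\mathcal P(\lambda)$ is $\lambda$-cohesive, and every $\lambda$-cohesive set lies in a block of $\mathcal P(\lambda)$.*

Hence $\mathcal P(\lambda)\preceq\mathcal P(\mu)$ for $\lambda\le\mu$, and there are at most $n-1$ fusion values. By definition, a $\lambda$-cohesive set satisfies, for all $i\in C$ and all $v$,

$$
\|a_i-\bar a_C\|\le\lambda|C|,\qquad \sum_{j\in C}\langle a_j-\bar a_C,v_j\rangle\le\lambda\sum_{j<k\in C}\|v_j-v_k\|. \tag{2}
$$

The radius bound appears in Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024). Since $u$ is a subgradient of the norm, it is monotone. Therefore, for any set $C$ and any $w\in\mathbb R^d$,

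$$
\sum_{i\in C}\langle v_i-\bar v_C,u(v_i-w)\rangle=\sum_{i\in C}\langle v_i-\bar v_C,u(v_i-w)-u(\bar v_C-w)\rangle\ge0. \tag{3}
$$

The next lemma turns an approximate flow into an exact one. A correction of the same form underlies the test of Jiang and Vavasis (2020).

**Lemma 2.** *Let $z$ be a flow on $S$ with $\|z\|_\infty\le\mu$, and let $x_i=a_i-(Bz)_i$. Every nonempty $A\subseteq S$ is cohesive at level*

$$
\mu+\frac{\operatorname{diam}x(A)+2\mu|S\setminus A|}{|A|}.
$$

*In particular, $A$ is $\lambda$-cohesive if $\operatorname{diam}a(A)\le\lambda|A|$.*

*Proof.* For $i\in A$, put $x_i'=a_i-\sum_{j\in A}z_{ij}$. These vectors have mean $\bar a_A$, and $\|x_i'-x_i\|\le\mu|S\setminus A|$. The flow $z_{ij}+(x_i'-x_j')/|A|$ on $A$ has row sums $a_i-\bar a_A$ and obeys the stated bound. For the last claim, take $z=0$ and $\mu=0$. ∎

### 2.2 Error Bound under a Margin Condition

The dual of (1) is

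$$
\min\Big\{f(z):=\tfrac12\|a-Bz\|^2\ :\ z\text{ is a flow on }[n],\ \|z\|_\infty\le\lambda\Big\}. \tag{4}
$$

Denote its value by $f^*$ and its solution set by $Z^*$. A feasible $z$ belongs to $Z^*$ exactly when $a-Bz=x^*$. In that case $z_{ij}=\lambda u(x_i^*-x_j^*)$ whenever $x_i^*\ne x_j^*$.

**Assumption 1 (Margin condition).** For some $\delta\in(0,1]$, we have $\mathcal P(\lambda/(1+\delta))=\mathcal P((1+\delta)\lambda)$.

**Remark 1.** Such a $\delta$ exists for every data set whenever $\lambda$ is not a fusion value. Appendix A discusses its size.

Away from fusion values, (4) has a strictly complementary solution (Jiang and Vavasis, 2020). Strict complementarity is a known route to error bounds (Zhou and So, 2017; Drusvyatskiy and Lewis, 2018). Our proof treats zero and nonzero blocks separately, as Lin et al. (2025, Proposition 1) do for the group Lasso KKT mapping, but needs no linear independence condition. The new feature is a constant that depends only on $n$ and $\delta$.

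**Theorem 1.** *Suppose Assumption 1 holds, and let $\Gamma=\min\{(5/\delta)^{n-1},\,n^{5/\delta}\}$.*

1. *If $x_i^*\ne x_j^*$, then $\|x_i^*-x_j^*\|\ge2\lambda/\Gamma$.*
2. *Every feasible $z$ in (4) satisfies $\operatorname{dist}(z,Z^*)^2\le50\,n^3\delta^{-2}\,\Gamma\,(f(z)-f^*)$.*

The proof is in Appendix B. By part 1 and strong convexity, any $x$ with $F(x)-F(x^*)\le\lambda^2/(32\Gamma^2)$ reveals $\mathcal P(\lambda)$ through the rule $\|x_i-x_j\|\le\lambda/\Gamma$. Thus $O(n\log(5/\delta))$ bits of accuracy, relative to $\lambda$, always suffice.

AMA with step size $1/n$ is the projected gradient method for (4). For every feasible $y$, its iterates satisfy (Beck and Teboulle, 2009, Lemma 2.3)

$$
\|z^{k+1}-y\|^2+\tfrac2n\big(f(z^{k+1})-f(y)\big)\le\|z^k-y\|^2. \tag{5}
$$

Taking $y$ to be the projection of $z^k$ onto $Z^*$ gives a global linear rate.

**Corollary 1.** *Under Assumption 1, AMA satisfies*

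$$
\operatorname{dist}(z^{k+1},Z^*)^2\le\Big(1+\frac{\delta^2}{25n^3\Gamma}\Big)^{-1}\operatorname{dist}(z^k,Z^*)^2 .
$$

The next result, proved in Appendix C, shows that these constants cannot be made polynomial in $n$ and $1/\delta$.

**Proposition 1.** *Let $n\ge4$ and $q:=4n\sqrt\delta\in(0,1)$. There are $n$ points in $\{-n,\dots,n\}^2$ for which Assumption 1 holds at $\lambda=1/(1+2\delta)$, and:*

1. *$0<\|x_1^*-x_2^*\|\le\lambda q^n$;*
2. *some feasible $y\notin Z^*$ satisfies $f(y)-f^*\le3q^{n-2}\operatorname{dist}(y,Z^*)^2$;*
3. *AMA started at $y$ needs at least $nq^{2-n}/24$ iterations to halve its distance to $Z^*$.*

For $\delta\le(4n)^{-4}$, the best constants in both parts of Theorem 1 are therefore of order $\delta^{-\Theta(n)}$.

## 3 A Near-Linear Time First-Order Algorithm

By Lemma 1, cohesion of a set does not depend on the points outside it. We may therefore discard points that are known to lie outside the cluster we seek. The following routine finds such points. It is the subgradient method for $\mu\sum_{i<j}\|v_i-v_j\|-\sum_i\langle a_i,v_i\rangle$, with $\mu$ slightly larger than $\lambda$.

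> **Algorithm 1: Spatial rank iteration**
>
> **Input:** a set $S$ of size $m$, and parameters $\lambda>0$, $\varepsilon\in(0,1/12]$, $\Lambda\ge1$.
>
> 1. Set $\mu=(1+\varepsilon)\lambda$, $L=\mu m$, $T=\lceil2^{20}\varepsilon^{-3}\Lambda\rceil$, and $v_i^0=0$ for $i\in S$.
> 2. For $t=0,\dots,T-1$, set $v_i^{t+1}=v_i^t+a_i-Lg_i^t$ for all $i\in S$, using one of two modes.
>    - *Sampled mode:* $g_i^t=u(v_i^t-v_{J_t}^t)$, where $J_t$ is a fresh uniform element of $S$.
>    - *Exact mode:* $g_i^t=m^{-1}\sum_{j\in S}u(v_i^t-v_j^t)$, the spatial rank of $v_i^t$.
> 3. Return $x_i=v_i^T/T$ for $i\in S$.

The sampled mode costs $O(mdT)$ operations and the exact mode costs $O(m^2dT)$. The main algorithm applies the routine around random seeds at every size scale, as in local graph partitioning (Spielman and Teng, 2013). It finds candidate neighbors by Gaussian projection, as in Datar et al. (2004).

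> **Algorithm 2: Sum-of-norms clustering by local trimming**
>
> **Input:** $a_1,\dots,a_n$, and parameters $\lambda>0$, $\delta\in(0,1]$, $\eta\in(0,1/2]$.
>
> 1. Set $\varepsilon=\delta/12$, $H=\lceil4\log(2n/\eta)\rceil$, $U=16nH\lceil\log_2n\rceil/\varepsilon$ and $\Lambda=\log(6U/\eta)$.
> 2. Repeat Steps 3–5 independently $H$ times.
> 3. Draw $\xi\sim N(0,I_d)$. Let $\pi_j$ be the rank of $\langle\xi,a_j\rangle$, with ties broken arbitrarily.
> 4. For each $s\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, draw $\lceil2n/s\rceil$ independent uniform seeds $p\in[n]$. For each seed, form
> $$S=\{j:\ |\pi_j-\pi_p|\le28s\log^{3/2}(8n),\ \ \|a_j-a_p\|\le2\lambda s\},$$
> and perform Step 5 if $|S|<4s$.
> 5. While $|S|>s/2$: run Algorithm 1 on $S$ in sampled mode, and let $A=\{j\in S:\|x_j-x_p\|\le2\varepsilon L\}$. If $|A|\ge(1-\varepsilon)|S|$, record $A$ and leave the loop. Otherwise replace $S$ by $A$.
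> 6. Return the finest partition $\mathcal Q$ of $[n]$ in which every recorded set lies in one block.

**Remark 2.** The numerical constants are chosen to keep the proofs short and have not been optimized.

### 3.1 Correctness and Complexity Analysis

We show that trimming keeps a true cluster whole, that a set surviving trimming is nearly cohesive, and that each cluster is captured by a small candidate set.

The first property is the main one, since the loss of even one member must be excluded. We combine a restoring drift for the average member with a bound on the drift of each individual member. We then apply an exponential supermartingale argument in the manner of Hajek (1982).

**Proposition 2.** *Let $C\subseteq S$ be $\lambda$-cohesive with $|C|\ge m/24$. The output of Algorithm 1 satisfies $\operatorname{diam}x(C)\le2\varepsilon L$ with probability at least $1-me^{-\Lambda}$ in sampled mode, and always in exact mode.*

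*Proof.* Fix a time $t$, omit it from the notation, and let $\mathbb E$ denote expectation given the past. Put $c=|C|$. For $i,j\in C$, define

$$
y_i=v_i-\bar v_C,\qquad \rho_i=\|y_i\|,\qquad \sigma=\frac1c\sum_{j\in C}\rho_j,\qquad d_{ij}=\|v_i-v_j\|.
$$

The triangle inequality gives $\sum_{j\in C}d_{ij}\ge c\rho_i$. The increment of $y_i$ is $\Delta_i=a_i-\bar a_C-L(g_i-\bar g_C)$, so $\|\Delta_i\|\le3L$ by (2). In both modes,

$$
\mathbb E\Delta_i=a_i-\bar a_C-I_i-(G_i-\bar G_C),
$$

where $I_i=\mu\sum_{j\in C}u(v_i-v_j)$ and $G_i=\mu\sum_{j\in S\setminus C}u(v_i-v_j)$. Here we used $\sum_{i\in C}I_i=0$.

**Drift of the average.** We have $\sum_i\langle y_i,I_i\rangle=\mu\sum_{i<j}d_{ij}$, and (3) gives $\sum_i\langle y_i,G_i-\bar G_C\rangle\ge0$. Together with (2), this yields

$$
\frac1c\sum_{i\in C}\langle y_i,\mathbb E\Delta_i\rangle\le-\frac{\varepsilon\lambda}{c}\sum_{i<j}d_{ij}\le-\frac{\varepsilon\lambda c\,\sigma}{2}\le-\frac{\varepsilon L\sigma}{64}. \tag{6}
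$$

The last step uses $\lambda c\ge L/(24(1+\varepsilon))\ge L/32$.

**Drift of one member.** By (2), $\langle y_i,a_i-\bar a_C\rangle\le\mu c\rho_i$. Since $\langle y_i,u(y_i-y_j)\rangle\ge d_{ij}-\rho_j$, we also have $\langle y_i,I_i\rangle\ge\mu c(\rho_i-\sigma)$. Monotonicity of $u$ gives $\langle y_i,G_i-G_j\rangle\ge\langle y_j,G_i-G_j\rangle$. Averaging this over $j\in C$ and using $\sum_jy_j=0$, we obtain

$$
\langle y_i,G_i-\bar G_C\rangle\ge-\frac1c\sum_{j\in C}\langle y_j,G_j\rangle\ge-\mu(m-c)\sigma .
$$

Combining the three estimates gives

$$
\langle y_i,\mathbb E\Delta_i\rangle\le L\sigma. \tag{7}
$$

**A potential for each member.** Let $\kappa=128/\varepsilon$ and $R=\varepsilon LT$. It suffices to show that $\max_i\rho_i\le R$ at time $T$. Fix $i\in C$, and define

$$
V=\rho_i^2+\frac\kappa c\sum_{j\in C}\rho_j^2,\qquad X=\langle y_i,\Delta_i\rangle+\frac\kappa c\sum_{j\in C}\langle y_j,\Delta_j\rangle .
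$$

By (6), (7) and $9(1+\kappa)\le10\kappa$,

$$
V^{t+1}-V^t\le2X+10\kappa L^2,\qquad \mathbb EX\le-L\sigma,\qquad |X|\le3L(\rho_i+\kappa\sigma). \tag{8}
$$

Note that $V^0=0$ and $10\kappa L^2T=1280R^2/(\varepsilon^3T)\le R^2/4$. In exact mode $X=\mathbb EX\le0$, so $V^T\le R^2/4$ and the claim follows.

In sampled mode, let $\tau$ be the first time at which $\max_j\rho_j>R$. For $t<\tau$, we have $(\rho_i+\kappa\sigma)^2\le2R^2+2\kappa^2R\sigma$. With $\theta=1/(18\kappa^2LR)$, Hoeffding's lemma and (8) give

$$
\log\mathbb Ee^{2\theta X}\le-2\theta L\sigma+36\theta^2L^2(R^2+\kappa^2R\sigma)=\frac{2\theta LR}{\kappa^2}.
$$

Let $\beta=10\kappa L^2+2LR/\kappa^2$. Then $\exp\{\theta(V^{t\wedge\tau}-\beta(t\wedge\tau))\}$ is a supermartingale starting at $1$. Moreover,

$$
\beta T\le\frac{R^2}4+\frac{2R^2}{\varepsilon\kappa^2}\le\frac{R^2}2 .
$$

By Markov's inequality, the probability that $\tau\le T$ and $\rho_i>R$ at time $\tau$ is at most

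$$
e^{-\theta R^2/2}=\exp\Big(-\frac{\varepsilon^3T}{36\cdot128^2}\Big)\le e^{-\Lambda}.
$$

A union bound over $i\in C$ completes the proof. ∎

For the second property, we recover a dual solution by averaging subgradients, a standard device (Nesterov, 2009). In sampled mode this flow is used only in the analysis and is never formed.

**Proposition 3.** *Let $\gamma>0$ satisfy $(\gamma+8)\varepsilon\le1$. The following holds with probability at least $1-2me^{-\Lambda}$ in sampled mode, and always in exact mode. Every $A\subseteq S$ with $|A|\ge(1-\varepsilon)m$ and $\operatorname{diam}x(A)\le\gamma\varepsilon L$ is $(1+(\gamma+8)\varepsilon)\lambda$-cohesive.*

*Proof.* Define the flow $z_{ij}=(\mu/T)\sum_{t<T}u(v_i^t-v_j^t)$, which has $\|z\|_\infty\le\mu$. Put $\tilde x_i=a_i-(Bz)_i$. In exact mode, $\tilde x=x$.

In sampled mode, $T(x_i-\tilde x_i)$ is a sum of $T$ martingale differences of norm at most $2L$. Pinelis (1994, Theorem 3.5) shows that a sum of $T$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $r$ with probability at most $2\exp(-r^2/(2Tb^2))$. Hence $\max_i\|x_i-\tilde x_i\|\le\varepsilon L$, except with probability at most $2me^{-\varepsilon^2T/8}\le2me^{-\Lambda}$.

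On this event, $\operatorname{diam}\tilde x(A)\le(\gamma+2)\varepsilon L$. By Lemma 2, $A$ is cohesive at level

$$
\mu+\frac{(\gamma+4)\varepsilon\mu}{1-\varepsilon}=\frac{(1+\varepsilon)(1+(\gamma+3)\varepsilon)}{1-\varepsilon}\,\lambda\le(1+(\gamma+8)\varepsilon)\lambda .
$$

The last inequality is equivalent to $(2\gamma+11)\varepsilon\le3$, which holds by hypothesis. ∎

The third property rests on the maximality of clusters. Beyond the scale of a cluster, the number of observations around it grows at most linearly with the radius, in any dimension. One random projection therefore suffices to find its neighbors.

**Proposition 4.** *Let $C\in\mathcal P(\lambda)$, $p\in C$ and $|C|\le s$. Then $C\subseteq\mathcal N(p,2\lambda s)$ and $|\mathcal N(p,2\lambda s)|<4s$. With probability at least $1/2$ over $\xi$, every $j\in C$ satisfies $|\pi_j-\pi_p|\le28s\log^{3/2}(8n)$.*

*Proof.* The inclusion follows from (2). Order the observations by distance from $a_p$, starting with $p$, and let $r_k$ be the $k$-th distance. We claim that

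$$
r_k>\lambda k/2\qquad\text{for }s<k\le n. \tag{9}
$$

Otherwise the first $k$ points have diameter at most $\lambda k$. By Lemmas 1 and 2 they all lie in $C$, which contradicts $|C|\le s$. The cardinality bound follows by taking $k=4s$, and is trivial if $4s>n$.

Let $w=2\lambda s\sqrt{2\log(8n)}$, and consider the slab $K=\{j:|\langle\xi,a_j-a_p\rangle|\le w\}$. By the Gaussian tail bound, each $j\in C$ falls outside $K$ with probability at most $1/(4n)$. Thus $C\subseteq K$ with probability at least $3/4$.

For $k>s$, the $k$-th point lies in $K$ with probability at most $w/r_k$. By (9),

$$
\mathbb E|K|\le s+\frac{2w}{\lambda}\log n\le7s\log^{3/2}(8n).
$$

Hence $|K|\le28s\log^{3/2}(8n)$ with probability at least $3/4$. The members of $K$ have consecutive ranks, so the two events together give the claim. ∎

We can now state the main result, which does not require Assumption 1.

**Theorem 2.** *For any data, $\lambda>0$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$, Algorithm 2 uses*

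$$
O\Big(nd\,\delta^{-4}\log^4\frac{n}{\delta\eta}\Big)
$$

*operations. With probability at least $1-\eta$, its output satisfies*

$$
\mathcal P(\lambda)\preceq\mathcal Q\preceq\mathcal P((1+\delta)\lambda). \tag{10}
$$

*Proof.* **Cost.** For a seed at scale $s$, the sizes of the sets in Step 5 start below $4s$ and shrink by a factor $1-\varepsilon$ or better. They therefore sum to at most $4s/\varepsilon$. Since $s<2n$, there are at most $4n/s$ seeds per scale and repetition. The total size of all inputs to Algorithm 1 is thus at most $U$, and these calls cost $O(UdT)$.

Projection and sorting cost $O(Hn(d+\log n))$. Scanning the rank windows in Step 4 costs $O(Hnd\log^{5/2}(8n))$. Step 6 is a connected-components computation of size $O(U)$. The sum of these costs obeys the stated bound.

**Successful calls.** We say that a call to Algorithm 1 *fails* in either of two cases:

- the conclusion of Proposition 3 with $\gamma=4$ is false;
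- the block $C$ containing the seed satisfies $C\subseteq S$ and $|C|>s/2$, but $\operatorname{diam}x(C)>2\varepsilon L$.

In the second case $|C|>|S|/8$, so Proposition 2 applies. Given the past, a call therefore fails with probability at most $3|S|e^{-\Lambda}$. The probability that some call fails is at most $3Ue^{-\Lambda}=\eta/2$.

**Capturing the blocks.** Fix $C\in\mathcal P(\lambda)$ with $|C|\ge2$, and take the scale with $s/2<|C|\le s$. In one repetition, some seed at this scale lies in $C$ with probability at least $1-e^{-1}>1/2$. The seeds are independent of $\xi$, so we may apply Proposition 4 to the first such seed.

Hence, with probability at least $1/4$, Step 5 is entered at this scale with $p\in C\subseteq S$. The probability that some such block is missed in all repetitions is at most $n(3/4)^H\le\eta/2$.

**Conclusion.** Suppose that no call fails and no block is missed. If Step 5 is entered with $p\in C\subseteq S$ and $|C|>s/2$, then $C\subseteq A$ in every pass. The size of $S$ never falls to $s/2$, so the loop ends by recording a superset of $C$. Hence $\mathcal P(\lambda)\preceq\mathcal Q$.

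Every recorded set has $\operatorname{diam}x(A)\le4\varepsilon L$, so it is $(1+\delta)\lambda$-cohesive by Proposition 3. Lemma 1 now gives $\mathcal Q\preceq\mathcal P((1+\delta)\lambda)$. ∎

**Remark 3.** The algorithm also approximates the hierarchy. If (10) holds along a grid $\lambda_k=(1+\delta)^k\lambda_0$, the outputs are nested, because $\mathcal Q_k\preceq\mathcal P(\lambda_{k+1})\preceq\mathcal Q_{k+1}$. A pair first joined in $\mathcal Q_k$, with $k\ge1$, has its true merge level in $[\lambda_{k-1},\lambda_{k+1}]$.

### 3.2 A Deterministic Variant with Certified Output

To remove the failure probability, we replace the random seeds by a net. We also replace the ball around the seed by components of dense points, as in Ester et al. (1996).

> **Algorithm 3: Deterministic trimming**
>
> 1. Set $\varepsilon=\delta/240$ and $\Lambda=1$. Perform Step 2 for each $s\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$.
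> 2. Among the indices $p$ with $|\mathcal N(p,2\lambda s)|>s/2$, choose a maximal family with pairwise distances greater than $4\lambda s$. For each chosen $p$, process $S=\mathcal N(p,6\lambda s)$ if $|S|<12s$.
> 3. To *process* $S$, run Algorithm 1 in exact mode. Call $i,j\in S$ neighbors if $\|x_i-x_j\|\le2\varepsilon L$. Keep the points with more than $s/2$ neighbors, counting themselves, and form the connected components of the neighbor graph on these points. If a component has at least $(1-\varepsilon)|S|$ points, record it. Otherwise process each component with more than $s/2$ points.
> 4. Return the finest partition $\mathcal Q$ in which every recorded set lies in one block.

**Theorem 3.** *For any data, $\lambda>0$ and $\delta\in(0,1]$, Algorithm 3 uses $O(n^2(d+\log n)\delta^{-4})$ operations, and its output satisfies (10).*

*Proof.* Let $C\in\mathcal P(\lambda)$ with $s/2<|C|\le s$. By Proposition 4, each member of $C$ is eligible in Step 2. By maximality, some chosen $p$ has $C\subseteq S=\mathcal N(p,6\lambda s)$. If $|S|\ge12s$, then $S$ would be $\lambda$-cohesive by Lemma 2, and so contained in $C$, which is impossible. Thus $S$ is processed.

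Whenever a processed set at this scale contains $C$, Proposition 2 makes all members of $C$ mutual neighbors. They are therefore kept and lie in one component. If a component is recorded, it must be this one, since $\varepsilon|S|<s/2$. Otherwise this component is processed next. Hence $\mathcal P(\lambda)\preceq\mathcal Q$.

Kept points more than $4\varepsilon L$ apart have disjoint sets of neighbors. Since $|S|<12s$, each component is covered by at most $23$ balls of radius $4\varepsilon L$. It is connected by steps of length at most $2\varepsilon L$, so its diameter is at most $(22\cdot10+8)\varepsilon L$. Proposition 3 with $\gamma=232$ shows that every recorded set is $(1+\delta)\lambda$-cohesive. This proves (10).

The balls $\mathcal N(p,2\lambda s)$ around the chosen indices are disjoint, so at most $2n/s$ indices are chosen. For each one, the recursion has depth $O(1/\varepsilon)$, and the sets at a given depth are disjoint. The processing cost is therefore

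$$
\sum_sO\Big(\frac ns\cdot\frac1\varepsilon\cdot s^2dT\Big)=O(n^2d\,\varepsilon^{-4}).
$$

Computing all distances and the nets costs $O(n^2(d+\log n))$. ∎

Either algorithm yields the exact partition without knowledge of the margin. For $k=1,2,\dots$, run it with tolerance $\delta_k=2^{-k}$ at the parameters $\lambda/(1+\delta_k)$ and $\lambda$. Stop when the two outputs $\mathcal Q^-$ and $\mathcal Q^+$ coincide. In the randomized case, give each run failure probability $\eta\delta_k/2$.

**Corollary 2.** *With Algorithm 3, this procedure returns $\mathcal P(\lambda)$ whenever it stops. Under Assumption 1, it stops within $O(n^2(d+\log n)\delta^{-4})$ operations. With Algorithm 2 and under Assumption 1, it returns $\mathcal P(\lambda)$ within $O(nd\,\delta^{-4}\log^4(n/(\delta\eta)))$ operations with probability at least $1-\eta$.*

*Proof.* The failure probabilities sum to $\eta$. When no run fails, (10) gives

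$$
\mathcal P\big(\lambda/(1+\delta_k)\big)\preceq\mathcal Q^-\preceq\mathcal P(\lambda)\preceq\mathcal Q^+\preceq\mathcal P\big((1+\delta_k)\lambda\big).
$$

Equality of the outputs thus identifies $\mathcal P(\lambda)$. It occurs no later than the first $k$ with $\delta_k\le\delta$, for which $\delta_k\ge\delta/2$. The cost bounds grow geometrically in $k$, so the last one dominates. ∎

## 4 Conclusion

The exact clusters of the unit-weight sum-of-norms model can be identified by a first-order method, in time near-linear in the input size and polynomial in the inverse distance to a fusion value. They can be certified deterministically in near-quadratic time. By contrast, reading them from an approximate minimizer can require exponentially small error, and our error bound determines the order of that exponent for small margins.

We do not claim that the factor $\delta^{-4}$ is optimal. At a fusion value, we guarantee (10) but not termination of the exact procedure. Kernel and nearest-neighbor weights are outside our scope, since Lemma 1 does not hold for them.

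## References

- Beck, A., Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Chi, E. C., Lange, K. (2015). Splitting methods for convex clustering. *J. Comput. Graph. Statist.* 24.
- Chiquet, J., Gutierrez, P., Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26.
- Datar, M., Immorlica, N., Indyk, P., Mirrokni, V. (2004). Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*.
- Drusvyatskiy, D., Lewis, A. S. (2018). Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* 43.
- Dunlap, A., Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *JMLR* 25.
- Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*.
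- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Ho, N., Lin, T., Jordan, M. I. (2019). On structured filtering-clustering: global error bound and optimal first-order algorithms. arXiv:1904.07462.
- Hocking, T. D., Joulin, A., Bach, F., Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.
- Jiang, T., Vavasis, S. (2020). Certifying clusters from sum-of-norms clustering. arXiv:2006.11355.
- Jiang, T., Vavasis, S., Zhai, C. W. (2020). Recovery of a mixture of Gaussians by sum-of-norms clustering. *JMLR* 21.
- Lin, M., Shi, M., Xiao, Y., Zhang, Q. (2025). Efficient group Lasso regularized rank regression with simulation-based tuning. arXiv:2510.11546.
- Lindsten, F., Ohlsson, H., Ljung, L. (2011). Clustering using sum-of-norms regularization. *IEEE Statistical Signal Processing Workshop*.
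- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Math. Program.* 120.
- Nguyen, C. H., Mamitsuka, H. (2021). On convex clustering solutions. Preprint.
- Panahi, A., Dubhashi, D., Johansson, F. D., Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.
- Pelckmans, K., De Brabanter, J., Suykens, J., De Moor, B. (2005). Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Spielman, D. A., Teng, S.-H. (2013). A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.* 42.
- Sun, D., Toh, K.-C., Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *JMLR* 22.
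- Zhou, Z., So, A. M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165.

## Appendix A. Discussion of Assumption 1

**(a1)** For arbitrary data, let $\log\lambda$ be uniform on an interval of length $\log2$. Assumption 1 can fail only if one of at most $n-1$ fusion values lies within a factor $1+\delta$ of $\lambda$. This has probability at most $2n\delta/\log2\le3n\delta$.

**(a2)** For well-clustered data, the margin need not shrink with $n$. Consider uniform samples from two unit balls whose centers are $2r$ apart, with $r>2^{1-1/d}$. Dunlap and Mourrat (2024) show that the balls are recovered with high probability for each fixed value of $n\lambda$ in $(2^{2-1/d},2r)$. Such values have a margin independent of $n$.

**(a3)** At a fusion value, part 2 of Theorem 1 can fail for every constant. Let $e,e'$ be orthonormal and $(a_1,a_2,a_3)=(-2\lambda e,0,2\lambda e)$. Then $x^*=0$, and the only dual solution is $z^*_{ij}=\lambda e$ for $i>j$. Let $h_{12}=h_{23}=h_{31}=e'$, so that $Bh=0$. The feasible flow $\sqrt{1-t^2}\,z^*+\lambda th$ is at distance at least $\lambda t$ from $z^*$, while its objective gap is $O(\lambda^2t^4)$.

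## Appendix B. Proof of the Error Bound (Theorem 1)

**Part 1.** We may assume that there are at least two blocks. Let $r$ be the smallest distance between distinct centroids, and let $x_p^*$ be one of a pair attaining it. Put $\rho_j=\|x_j^*-x_p^*\|$. For $\rho>0$, define

$$
A_\rho=\{j:\rho_j\le\rho\},\qquad W(\rho)=\frac1{2\lambda}+\sum_{j\notin A_\rho}\frac1{\rho_j}.
$$

For $z^*\in Z^*$ and $i\in A_\rho$,

$$
a_i-\sum_{j\in A_\rho}z^*_{ij}=x_i^*+\lambda\sum_{j\notin A_\rho}u(x_i^*-x_j^*).
$$

Since $\|u(y)-u(y')\|\le2\|y-y'\|/\|y\|$, this vector is within $2\lambda\rho W(\rho)$ of its value at $i=p$. Lemma 2, with $S=A=A_\rho$, shows that $A_\rho$ is cohesive at level $\lambda+4\lambda\rho W(\rho)/|A_\rho|$. For $\rho\ge r$, the set $A_\rho$ meets two blocks of $\mathcal P((1+\delta)\lambda)=\mathcal P(\lambda)$. Lemma 1 therefore forces

$$
\delta|A_\rho|<4\rho W(\rho)\qquad\text{for all }\rho\ge r. \tag{11}
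$$

The step function $W$ equals $1/(2\lambda)$ for large $\rho$ and has at most $n-1$ jumps, all in $[r,\infty)$. At each jump, (11) gives

$$
W(\rho-)\le W(\rho)+|A_\rho|/\rho\le(5/\delta)W(\rho).
$$

Hence $1/r\le W(r-)\le(5/\delta)^{n-1}/(2\lambda)$, which is the first bound.

For the second bound, we may assume $r<2\lambda$. Consider

$$
\Phi(\rho)=|A_\rho|+\rho W(\rho)=\frac{\rho}{2\lambda}+\sum_{j=1}^n\min\{1,\rho/\rho_j\},
$$

where $\rho/0=\infty$. This function is continuous and piecewise linear, with derivative $W$. By (11), $\Phi(\rho)\le(5/\delta)\rho\,\Phi'(\rho)$ for almost every $\rho\ge r$. Integrating from $r$ to $2\lambda$ gives

$$
n+1\ge\Phi(2\lambda)\ge\Phi(r)(2\lambda/r)^{\delta/5}\ge2(2\lambda/r)^{\delta/5}.
$$

Thus $2\lambda/r\le n^{5/\delta}$, and part 1 follows.

**Part 2.** Write a flow as $z=z_{\rm in}+z_{\rm out}$, where $z_{\rm in}$ is supported on pairs within a block of $\mathcal P(\lambda)$ and $z_{\rm out}$ on the other pairs.

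For $z^*\in Z^*$, both $x_i^*$ and $(Bz^*_{\rm out})_i$ are constant on each block $C$. Since $Bz^*_{\rm in}$ sums to zero on $C$, it follows that $(Bz^*_{\rm in})_i=a_i-\bar a_C$. By Assumption 1, each block is $\lambda/(1+\delta)$-cohesive. We may therefore choose $z^*\in Z^*$ with

$$
\|z^*_{\rm in}\|_\infty\le\lambda/(1+\delta)\le\lambda-\lambda\delta/2 .
$$

Let $z$ be feasible and put $E=f(z)-f^*$. Expanding the square gives

$$
E=\tfrac12\|B(z-z^*)\|^2+\sum_{i<j}\langle z_{ij}^*-z_{ij},x_i^*-x_j^*\rangle. \tag{12}
$$

For a pair in different blocks, $\|z_{ij}\|\le\|z^*_{ij}\|=\lambda$, so $\langle z_{ij}^*-z_{ij},z^*_{ij}\rangle\ge\frac12\|z_{ij}-z^*_{ij}\|^2$. By part 1, the corresponding term of (12) is at least $\|z_{ij}-z^*_{ij}\|^2/\Gamma$. Therefore

$$
\|B(z-z^*)\|^2\le2E,\qquad\|z_{\rm out}-z^*_{\rm out}\|^2\le\Gamma E .
$$

The vector $b=B(z_{\rm in}-z^*_{\rm in})$ sums to zero on every block and satisfies

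$$
\|b\|\le\sqrt{2E}+\sqrt{n\Gamma E}\le2\sqrt{n\Gamma E}.
$$

Define $h_{ij}=(b_i-b_j)/|C|$ for $i,j$ in a common block $C$, and $h_{ij}=0$ otherwise. Then $Bh=b$ and $\|h\|\le\|b\|$. Set

$$
\alpha=\frac{\|h\|}{\|h\|+\lambda\delta/2},\qquad \hat z=z^*_{\rm out}+(1-\alpha)(z_{\rm in}-h)+\alpha z^*_{\rm in}.
$$

We have $B\hat z=Bz^*$ and

$$
\|\hat z_{\rm in}\|_\infty\le(1-\alpha)(\lambda+\|h\|)+\alpha(\lambda-\lambda\delta/2)=\lambda .
$$

Hence $\hat z\in Z^*$. Since $\|z_{\rm in}-z^*_{\rm in}\|\le\sqrt2\,\lambda n$ and $n/\delta\ge2$,

$$
\|z_{\rm in}-\hat z_{\rm in}\|\le\|h\|+\frac{2\|h\|}{\lambda\delta}\sqrt2\,\lambda n\le\frac{7n}{2\delta}\|h\| .
$$

Consequently, $\|z-\hat z\|^2\le\Gamma E+49n^3\delta^{-2}\Gamma E\le50n^3\delta^{-2}\Gamma E$. ∎

## Appendix C. Proof of the Lower Bound (Proposition 1)

Let $e_k=(1,0)$ for even $k$ and $e_k=(0,1)$ for odd $k$. Define the flow $\zeta_{kj}=e_k$ for $j<k$, and take

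$$
a_k=(B\zeta)_k=(k-1)e_k-\sum_{l>k}e_l\in\{-n,\dots,n\}^2 .
$$

**The margin.** For $t\in(0,1)$, put

$$
x_k^{(t)}=t^{n+1-k}e_k,\qquad a_k^{(t)}=x_k^{(t)}+\sum_ju(x_k^{(t)}-x_j^{(t)}).
$$

The distinct points $x_k^{(t)}$ solve (1) for the data $a^{(t)}$ with parameter $1$. By Lemma 1, no set of two or more indices is $1$-cohesive for $a^{(t)}$.

As $t\to0$, we have $a^{(t)}\to a$. By Lemma 2, a set that is cohesive for $a$ at a level below $1$ would be $1$-cohesive for $a^{(t)}$ when $t$ is small. Thus the partition for $a$ consists of singletons at every level below $1$. Since $(1+\delta)\lambda<1$, Assumption 1 holds. In particular, the centroids are distinct and $Z^*=\{z^*\}$.

**Part 1.** Let $D_k=\operatorname{diam}x^*([k])$ and $d_{ij}=\|x_i^*-x_j^*\|$. For $i\le k$, we have $a_i-\bar a_{[k]}=\sum_{j\le k}\zeta_{ij}$. Take the inner product of the optimality condition $a_i=x_i^*+\lambda\sum_ju(x_i^*-x_j^*)$ with $x_i^*-\bar x^*_{[k]}$, and sum over $i\le k$. Each $j>k$ makes a nonnegative contribution by (3). Rearranging gives

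$$
\sum_{i\le k}\|x_i^*-\bar x^*_{[k]}\|^2+\sum_{j<i\le k}\big(d_{ij}-\langle e_i,x_i^*-x_j^*\rangle\big)\le(1-\lambda)\sum_{j<i\le k}d_{ij}\le\delta\lambda n^2D_k. \tag{13}
$$

Every term on the left is nonnegative, and the first sum is at least $D_k^2/2$. Hence $D_n\le2\delta\lambda n^2\le\lambda q^2$.

For $j<k$, the component of $x_k^*-x_j^*$ orthogonal to $e_k$ has squared length at most

$$
2d_{kj}\big(d_{kj}-\langle e_k,x_k^*-x_j^*\rangle\big)\le2\delta n^2D_k^2,
$$

by (13) and $\lambda\le1$. So $x_1^*,\dots,x_k^*$ lie in a strip parallel to $e_k$ of width $2\sqrt{2\delta}\,nD_k$. For $k\ge3$, the strips for $k$ and $k-1$ are perpendicular, and both contain the first $k-1$ centroids. Thus $D_{k-1}\le4n\sqrt\delta\,D_k=qD_k$. It follows that $D_2\le\lambda q^n$ and $D_4\le\lambda q^{n-2}$.

**Part 2.** The flows $h$ on $[4]$ with $h_{ij}\perp x_i^*-x_j^*$ form a six-dimensional space. The operator $B$ maps it into

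$$
\Big\{b\in(\mathbb R^2)^4:\ \sum_ib_i=0,\ \sum_i\langle b_i,x_i^*\rangle=0\Big\},
$$

which has dimension five. Hence some such $h$ has $\|h\|=1$ and $Bh=0$. Extend it by zero, let $t=q^{(n-2)/2}$, and define the feasible flow

$$
y_{ij}=\sqrt{1-t^2\|h_{ij}\|^2}\;z_{ij}^*+\lambda t\,h_{ij}.
$$

Then $y-z^*=\lambda th-w$, where $w$ is supported on $[4]$, each $w_{ij}$ is parallel to $z_{ij}^*$, and $\sum_{i<j}\|w_{ij}\|\le\lambda t^2$. Orthogonality gives $\|y-z^*\|\ge\lambda t$. By (12) and $D_4\le\lambda t^2$,

$$
f(y)-f^*\le\tfrac12\|Bw\|^2+\lambda t^2D_4\le3\lambda^2t^4\le3q^{n-2}\|y-z^*\|^2 .
$$

**Part 3.** Start AMA at $z^0=y$. Summing (5) and using part 2, we obtain

$$
\|z^k-y\|^2\le\frac{2k}n\big(f(y)-f^*\big)\le\frac{6kq^{n-2}}n\|y-z^*\|^2 .
$$

If $\|z^k-z^*\|\le\frac12\|y-z^*\|$, the left side is at least $\frac14\|y-z^*\|^2$. This forces $k\ge nq^{2-n}/24$. ∎
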